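\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\OPT}{\mathrm{OPT}}

\title{State Numbering for Automata and Graph Compression:\\ A Tight Approximation Threshold under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automata, graphs and inverted indexes are commonly stored by coding the differences between consecutive entries of sorted destination lists. The compressed size then depends on how the $n$ states are numbered, and every numbering is within a factor $O(\log n)$ of the best one. We show that, assuming the randomized Gap Exponential Time Hypothesis, no polynomial-time algorithm achieves a factor $o(\log n)$. This holds even for undirected graphs that can be stored with a constant number of bits per edge. Conversely, for every fixed $\epsilon>0$ we achieve the factor $\epsilon\log n$ in polynomial time for all large $n$. Assuming only the randomized Exponential Time Hypothesis, we rule out the factor $\log n/(\log\log n)^{a}$ for some constant $a$.
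\end{abstract}

\section{Introduction}

Language models, web graphs and inverted indexes consist largely of lists of destinations. The usual way to store such a list is to sort it and encode the differences between consecutive entries~\cite{BB02,BV04,MRS15}. A difference $x$ takes about $\log x$ bits. Depending on the numbering of its $n$ states, the same automaton may therefore need a constant number of bits per transition or on the order of $\log n$.

The numbering is often ours to choose. Mohri, Riley and Suresh~\cite{MRS15} point out that it has no effect on what an automaton accepts. Their structure compressor renumbers the states in breadth-first order before it applies dictionary coding and difference coding. Other systems use graph partitioning for the same purpose~\cite{DKK16,Ben26}.

How close to the best numbering can an efficient algorithm come? An arbitrary numbering is within a factor $O(\log n)$. Is any asymptotically better guarantee possible?

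Chierichetti et al.~\cite{CKL09} formalized this problem as \emph{minimum logarithmic gap arrangement}, and Dhulipala et al.~\cite{DKK16} proved that solving it exactly is NP-hard. Good numberings are known for graphs with small separators~\cite{BBK03}. For a related objective, which charges each edge the logarithm of its length, Mestre and Pupyrev~\cite{MP22} gave an $O(\log k)$-approximation on graphs of treewidth $k$. For the gap objective on general graphs, we know of no earlier improvement on the trivial guarantee and of no result that excludes even a constant factor.

We prove three results.
\begin{enumerate}
\item[(i)] For every fixed $\epsilon>0$, a polynomial-time algorithm achieves the factor $\epsilon\log n$ for all large $n$ (Theorem~\ref{thm:alg}).
\item[(ii)] Under randomized Gap-ETH, no polynomial-time algorithm achieves a factor $o(\log n)$, even on undirected graphs whose optimum is a constant number of bits per transition (Theorem~\ref{thm:main}). This is the main result. Together with (i), it determines the approximability of the problem under that hypothesis.
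\item[(iii)] Under randomized ETH, no polynomial-time algorithm achieves the factor $\log n/(\log\log n)^a$, for some constant $a$ (Theorem~\ref{thm:eth}).
\end{enumerate}
These results concern difference-coded lists. They make no claim about the dictionary stage of~\cite{MRS15} or about arbitrary compressors.

Our starting point is Manurangsi's graph of partial assignments and his analysis of its bicliques~\cite{Man17}, together with the vertex sampling of Chalermsook et al.~\cite{CCK17}. Those reductions hide one dense subgraph. A good numbering has to make almost all transitions cheap, so we need three more properties. First, when the formula is far from satisfiable, all subgraphs up to a polynomial size must have bounded average degree. Second, when it is satisfiable, bicliques must cover every edge, although the reduction does not know a solution. For this we use the idea of zero-knowledge PCPs~\cite{DFK92,KPT97}, with products of additive shares as in~\cite{ISW03}. Third, the cover must be uniform up to a constant factor. We obtain this by replacing partial assignments with points and hyperplanes.

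Section~\ref{sec:defs} defines the problem and the hypotheses. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:inc} relates compression to bicliques and sparse subgraphs, and Section~\ref{sec:opt} gives the reductions. The proofs are in the appendices.

\section{Directed graphs, automata and numberings}
\label{sec:defs}

\subsection{Coding the differences}

Let $G=(Q,\delta)$ be a directed graph with $n=|Q|$ states, where $\delta(q)\subseteq Q$ is the \emph{list} of $q$. Let $E\neq\emptyset$ be its set of transitions. An automaton gives such a graph when its labels are dropped, and every graph is an automaton over one letter. An undirected graph has transitions in both directions along each edge. Logarithms are in base $2$.

A \emph{numbering} is a bijection $\pi\colon Q\to\{1,\dots,n\}$. If a list receives the numbers $x_1<\dots<x_d$, its \emph{gaps} are $x_1-0,\,x_2-x_1,\dots,x_d-x_{d-1}$. A gap $x$ costs $1+\log x$. The cost of $\pi$ is the total cost of the gaps of all lists, and $\OPT(G)$ is the least cost of a numbering. Every numbering has cost between $|E|$ and $|E|(1+\log n)$.

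The routine \textsc{Difference-Encode} of~\cite{MRS15} writes these gaps in the Elias-delta code, which spends $\Theta(1+\log x)$ bits on $x$. Its output length and our cost differ by a constant factor, which does not affect (i)--(iii).

Other versions of the objective omit the first gap, measure it from $\pi(q)$, or omit the term $1$. Our hardness results hold for all of them. In the reductions, the upper bounds charge $1+\log n$ for each first gap, and the lower bounds count only the logarithms of later gaps.

\subsection{Complexity hypotheses}

Fix constants $D$ and $\epsilon_0>0$. A \emph{gap formula} $\varphi$ has $m$ clauses of three literals each, and each of its variables occurs at least once and at most $D$ times. It is promised to be either satisfiable or \emph{far}, meaning that every assignment falsifies at least $\epsilon_0m$ clauses. All algorithms in the hypotheses and hardness results may be randomized with bounded error.

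\emph{Gap-ETH}~\cite{Din16,MR17} states that, for some $D$ and $\epsilon_0,\epsilon_1>0$, gap formulas cannot be decided in time $O(2^{\epsilon_1m})$. The bound on occurrences is no restriction, by the linear-size reduction of~\cite{PY91}.

\emph{ETH} is the weaker statement that 3-SAT cannot be decided in time subexponential in the number of variables. By sparsification~\cite{IPZ01} and the quasilinear PCP theorem~\cite{Din07}, it implies that, for some $D$ and $\epsilon_0,a_0>0$, gap formulas cannot be decided in time $2^{o(m/\log^{a_0}m)}$.

\section{Algorithm for state numbering}
\label{sec:alg}

For $B\subseteq Q$, let $h(B)$ be the number of lists that meet $B$, and let $\deg(B)$ be the number of transitions into $B$. If $B$ is small and is numbered consecutively, at most $h(B)$ of those transitions have long gaps. The algorithm greedily removes sets for which this is a small fraction, much as in the partitioning of~\cite{HKNO09}.

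\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
Algorithm \textsc{Group-States}\\
\textbf{Input:} A graph $G$ and $\epsilon\in(0,1]$.
\begin{enumerate}
\item Choose an integer $K\ge2$ with $\frac{2}{\epsilon\log K}+\frac1K\le(\epsilon/4)^2$.
\item For every set $B_0$ of at most $K^2$ states:
\begin{enumerate}
\item Give the first numbers to $B_0$.
\item While some nonempty set $B$ of at most $K^2$ unnumbered states has $h(B)\le\frac\epsilon4\deg(B)$, give the next numbers to $B$.
\item Number the remaining states arbitrarily.
\end{enumerate}
\item Output the cheapest numbering found.
\end{enumerate}
\end{minipage}}

\begin{Theorem}[Appendix~\ref{app:alg}]
\label{thm:alg}
For every fixed $\epsilon\in(0,1]$, \textsc{Group-States} runs in polynomial time. For all sufficiently large $n$, its output costs at most $\epsilon\log n\cdot\OPT(G)$.
\end{Theorem}

The exponent of the running time grows as $\epsilon$ decreases. The rest of the paper shows that, under Gap-ETH, it has to.

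\section{Compression of incidence graphs}
\label{sec:inc}

Let $H$ be a bipartite graph with $N\ge4$ edges and no isolated vertices. Its \emph{incidence graph} $G_H$ has one state for each edge of $H$ and $\tau=\lceil\log N\rceil$ states, called \emph{copies}, for each vertex of $H$. The state of an edge is joined in both directions to all copies of its two endpoints. Thus $G_H$ is undirected and has $|E|=4\tau N$ transitions. From now on, ``vertex'' and ``edge'' refer to $H$, and ``state'' and ``transition'' refer to $G_H$.

\subsection{Uniform covers}

Let $\Lambda\ge2$. A \emph{$\Lambda$-cover} of $H$ is a random pair $(S,T)$ of sets of left and right vertices such that, for some $\theta>0$,
\begin{enumerate}
\item[(C1)] every edge lies in $S\times T$ with probability at least $\theta$;
\item[(C2)] $\EE[|S||T|]\le\Lambda\theta N$;
\item[(C3)] $\EE[|S|+|T|]\le\theta N/\log^2N$.
\end{enumerate}
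Informally, the edges are covered evenly by large rectangles of density at least $1/\Lambda$. Listing a rectangle in Z-order makes the gaps of its rows and of its columns short at the same time.

\begin{Lemma}[Appendix~\ref{app:cover}]
\label{lem:cover}
If $H$ has a $\Lambda$-cover, then $H$ has at most $N/\log^2N$ vertices and $\OPT(G_H)=O(|E|\log\Lambda)$, with an absolute implied constant.
\end{Lemma}

\subsection{Sparse subgraphs}

A graph is \emph{$(k,\Delta)$-sparse} if every set of $q\le k$ vertices spans at most $\Delta q$ edges.

\begin{Lemma}[Appendix~\ref{app:sparse}]
\label{lem:sparse}
Let $\Delta\ge1$ and let $k\ge64\Delta^2$ be an integer. If $H$ is $(2k,\Delta)$-sparse and has at most $N/(4\Delta)$ vertices, then
\[
\OPT(G_H)\ge\frac{|E|\log k}{16\Delta}.
\]
\end{Lemma}

We produce sparse graphs by sampling. Let $\Gamma$ be a bipartite graph with a probability $\rho(v)$ at each vertex, and write $\rho(X)=\sum_{v\in X}\rho(v)$. The \emph{sample} is the induced subgraph that keeps each $v$ independently with probability $\rho(v)$.

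For $0<\xi<1$ and an integer $\beta\ge1$, call $(\Gamma,\rho)$ \emph{$(\xi,\beta)$-thin} if $\Gamma$ has at most $\xi^{-\beta}$ vertices and there is a family of at most $\xi^{-\beta}$ pairs $(X,Y)$ of left and right vertex sets with two properties. Every biclique with both sides nonempty is contained in some $X\times Y$, and every pair has $\min\{\rho(X),\rho(Y)\}\le\xi$.

\begin{Lemma}[Appendix~\ref{app:sample}]
\label{lem:sample}
The sample of a $(\xi,\beta)$-thin graph is $(\xi^{-1/(16\beta)},16\beta^2)$-sparse with probability $1-O(\sqrt\xi)$.
\end{Lemma}

\section{Proof of optimality}
\label{sec:opt}

Both reductions turn a gap formula with $m$ clauses into a graph $(\Gamma,\rho)$ and take a subgraph $H$ of its sample, with isolated vertices removed. Throughout, $m$ is sufficiently large. Call $H$ \emph{plausible} if $N\ge2^{\sqrt m}$ and $H$ has at most $N/\log^2N$ vertices. A satisfiable formula will give a plausible $H$ with high probability, so a reduction answers ``far'' whenever $H$ is not plausible. For the other graphs we use the following consequence of Lemmas~\ref{lem:sparse} and~\ref{lem:sample}.

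\begin{Lemma}[Appendix~\ref{app:plaus}]
\label{lem:plaus}
Let $(\Gamma,\rho)$ be $(\xi,\beta)$-thin with $\xi\le2^{-\sqrt m}$ and $\beta\le m^{1/4}$. With probability $1-o(1)$, every plausible subgraph $H$ of the sample satisfies $\OPT(G_H)=\Omega(|E|\log n/\beta^4)$.
\end{Lemma}

\subsection{Hiding the solution}

The bicliques of the cover will come from random solutions of a constraint system. To select the edges that they cover, the reduction must know how a random solution looks on small sets of variables. The next lemma makes this possible.

\begin{Lemma}[Appendix~\ref{app:hide}]
\label{lem:hide}
There are constants $g$ and $c\in(0,1]$, depending only on $D$ and $\epsilon_0$, and a polynomial-time map from gap formulas $\varphi$ to systems of constraints on $\nu=\Theta(m)$ bits, with the following properties.
\begin{enumerate}
\item[(a)] Each constraint involves at most $9$ bits. The bits are partitioned into groups of size at most $g$. Each bit shares a group or a constraint with at most $g$ others.
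\item[(b)] If $\varphi$ is far, then for every assignment, any set of bits that meets all violated constraints has size at least $c\nu$.
\item[(c)] Call a set $W$ of bits \emph{safe} if it has at most $18$ bits in each group. From $\varphi$ and a safe $W$, one can compute a distribution $\mu_W$ on $\{0,1\}^W$ in time $2^{O(|W|)}m^{O(1)}$. If $\varphi$ is satisfiable, there is a random solution $\sigma$, uniform on a set of solutions, whose restriction to every safe $W$ has distribution $\mu_W$.
\end{enumerate}
\end{Lemma}

\subsection{Partial assignments}

The first reduction applies the construction of~\cite{Man17} to this system. Vertices are small partial assignments, and two are adjacent if they agree. The restrictions of one solution form a biclique. By Lemma~\ref{lem:hide}(c) we can compute the probability that a given edge lies in the biclique of $\sigma$, and we keep a class of edges for which these probabilities are nearly equal.

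\begin{Theorem}[Appendix~\ref{app:eth}]
\label{thm:eth}
Assume randomized ETH. There is a constant $a$ such that no polynomial-time algorithm finds a numbering within a factor $\log n/(\log\log n)^a$ of the optimum on all sufficiently large undirected graphs.
\end{Theorem}

The probability of an edge depends on the overlap of its two partial assignments, and overlaps vary. We therefore obtain only an $O(m)$-cover. This costs a factor $\log\log n$ in Lemma~\ref{lem:cover}, even under Gap-ETH. The next construction removes that loss.

\subsection{Points and hyperplanes}

Let $r$ be a positive integer constant, let $d$ be a constant sufficiently large in terms of $r,g,c$, and put
\[
\eta=2^{-d},\qquad \gamma=\frac{c\eta^9}{162},\qquad b=\Big\lceil\frac{\nu}{rd}\Big\rceil+g .
\]
Then $\nu/(rd)\le b\le2\nu/(rd)$. A \emph{block} is a $d\times d$ array. We place the $\nu$ bits in distinct cells of the first $r$ rows of $b$ blocks, so that bits sharing a group or a constraint lie in different blocks. This can be done greedily, since at each step fewer than $\nu/(rd)$ blocks are full and at most $g$ are forbidden.

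A \emph{right view} chooses a point $(y,z)\in\FF^d\times\FF^d$ for every block. A \emph{left view} chooses for every block a hyperplane
\[
x\cdot z=a\cdot y+\alpha,\qquad x\in\FF^d\setminus\{0\},\quad a\in\FF^d,\quad\alpha\in\FF .
\]
Two views are adjacent if in every block the point lies on the hyperplane.

The intended contents of a block are a matrix $M$ and a vector $s$. The points on the graph of $z=My+s$ are incident with all hyperplanes that contain this graph, namely those with $a=M^{\top}x$ and $\alpha=x\cdot s$. Accordingly, if a left view has $x$ equal to the $i$th unit vector in some block, we say that it \emph{exposes} each cell $(i,j)$ of the block with value $a_j$.

A block is \emph{open} in a left view $u$ if its $x$ is supported on the first $r$ coordinates, and \emph{closed} otherwise. Let $W(u)$ be the set of bits in open blocks. The view $u$ is \emph{allowed} if $W(u)$ is safe, $|W(u)|\le b$, and $u$ does not expose all bits of any constraint with values that violate it. For an allowed $u$ with $b'$ closed blocks, define
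\begin{equation}
\label{eq:w}
w(u)=2^{-b-db'}\Pr_{\mu_{W(u)}}\big[a=M^{\top}x\text{ in every open block}\big].
\end{equation}
Here the first $r$ rows of $M$ hold the values of the bits, with $0$ in unused cells. The other rows play no part in an open block.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
Algorithm \textsc{Reduce}\\
\textbf{Input:} A gap formula $\varphi$. \quad\textbf{Output:} A bipartite graph $H$.
\begin{enumerate}
\item Form the graph $\Gamma$ on the allowed left views and all right views. Set $\rho=e^{2\gamma b}(2^d-1)^{-b}$ on the left and $\rho=e^{2\gamma b}2^{-db}$ on the right.
\item Among the sets $\{u:w_0\le w(u)<2w_0\}$, where $w_0$ is an integer power of $2$, let $U$ be one of largest total weight $w$.
\item Sample $\Gamma$. Delete the left views outside $U$, and then all isolated vertices.
\end{enumerate}
\end{minipage}}
\medskip

The running time is $2^{O(db)}m^{O(1)}=2^{O(m/r)}$, where the constant in the exponent does not depend on $r$ or $d$. As usual, the sampling probabilities can be rounded with negligible effect.

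In each block, a point and a hyperplane are tied by exactly one linear equation. This is what makes the cover uniform.

\begin{Lemma}[Appendix~\ref{app:yes}]
\label{lem:yes}
If $\varphi$ is satisfiable, then with probability $1-o(1)$ the graph $H$ is plausible and has a $2$-cover.
\end{Lemma}

\begin{Lemma}[Appendix~\ref{app:no}]
\label{lem:no}
If $\varphi$ is far, then $(\Gamma,\rho)$ is $(e^{-\gamma b},\beta)$-thin for a constant $\beta$ independent of $m$.
\end{Lemma}

Combining these with Lemmas~\ref{lem:cover} and~\ref{lem:plaus} gives the main result.

\begin{Theorem}[Appendix~\ref{app:main}]
\label{thm:main}
Assume randomized Gap-ETH. For every $A\ge1$ there is $\kappa>0$ such that no algorithm running in time $O(n^A)$ distinguishes, for all large $n$, undirected graphs with $\OPT(G)\le2|E|$ from those with $\OPT(G)\ge\kappa|E|\log n$. In particular, no polynomial-time algorithm finds a numbering within a factor $o(\log n)$ of the optimum, even when $\OPT(G)\le2|E|$.
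\end{Theorem}

\appendix

\section{Proof of Theorem~\ref{thm:alg}}
\label{app:alg}

The running time is $n^{O(K^2)}$. Every numbering costs at most $2|E|\log n$, so we may assume that $\OPT(G)\le2|E|/\epsilon$. An optimal numbering then has at most $2|E|/(\epsilon\log K)$ gaps longer than $K$.

Cut $\{0,\dots,n\}$ into intervals of length $K^2$ with a uniformly random offset. A gap of length at most $K$ is cut with probability at most $1/K$. Hence some offset cuts at most $(\epsilon/4)^2|E|$ gaps. Let $B_0,B_1,\dots$ be the sets of states in the intervals, where $B_0$ belongs to the interval containing $0$. A list enters each later interval that it meets through a cut gap, so
\[
\sum_{i\ge1}h(B_i)\le(\epsilon/4)^2|E|.
\]

Consider the iteration that starts with this $B_0$, and let $R$ be the set of states left for step 2(c). For $i\ge1$, the set $R\cap B_i$ is empty or fails the test in step 2(b). Thus $\frac\epsilon4\deg(R\cap B_i)\le h(R\cap B_i)\le h(B_i)$, and summing gives $\deg(R)\le\frac\epsilon4|E|$. The sets chosen in step 2(b) satisfy $\sum h(B)\le\frac\epsilon4|E|$.

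A gap longer than $K^2$ ends either in $R$ or at the first member of its list in one of the chosen sets. The cost is therefore at most $|E|(1+2\log K)+\frac\epsilon2|E|\log n$. For large $n$, this is at most $\epsilon|E|\log n\le\epsilon\log n\cdot\OPT(G)$. \qed

\section{Proof of Lemma~\ref{lem:cover}}
\label{app:cover}

By (C1), every vertex lies in $S\cup T$ with probability at least $\theta$. So (C3) gives the bound on the number of vertices, and $G_H$ has $n\le2N$ states.

We first number the edges of $H$. Draw independent pairs $(S_s,T_s)$ from the cover for $s=1,2,\dots$. In round $s$, give the next numbers to the $f_s$ edges in $S_s\times T_s$ that are still unnumbered. Order them as follows. Index $S_s$ and $T_s$ from $0$, and sort the cells by the integer obtained by interleaving the binary digits of their two indices. In this order, each aligned $2^l\times2^l$ square is contiguous, and every row and column is traversed monotonically.

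Consider the list of one copy of each vertex. Call a gap \emph{inner} if both of its ends were numbered in the same round. An inner gap of length at least $4^l$ joins different $2^l\times2^l$ squares. A row changes square at most $|T_s|/2^l$ times, and a column at most $|S_s|/2^l$ times. Round $s$ therefore has at most $2\min\{f_s,|S_s||T_s|2^{-l}\}$ such gaps. Since $1+\log x\le3\,|\{l\ge0:4^l\le x\}|$, the inner gaps of round $s$ cost at most
\[
6J_sf_s+12|S_s||T_s|2^{-J_s}
\]
for any integer $J_s\ge0$.

Take $J_s=\lceil\log\Lambda+\theta s\rceil$. The round in which a given edge is numbered has mean at most $1/\theta$, so $\EE\sum_sJ_sf_s\le N(\log\Lambda+2)$. By (C2),
\[
\EE\sum_s|S_s||T_s|2^{-J_s}\le\theta N\sum_{s\ge1}2^{-\theta s}\le\frac N{\ln2}.
\]

Round $s$ creates at most $|S_s|+|T_s|$ gaps that are not inner. The expected number of rounds until all edges are numbered is at most $\sum_{s\ge0}\min\{1,Ne^{-\theta s}\}=O(\log N/\theta)$. Whether round $s$ is needed is independent of $(S_s,T_s)$. By (C3), the expected number of these gaps is $O(N/\log N)$, and each costs at most $1+\log n$. Hence, for some outcome, the lists under consideration cost $O(N\log\Lambda)$ in total. The lists of all copies cost $\tau$ times as much.

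Finally, number the copies of each vertex consecutively, after the edges. The list of an edge consists of two runs of length $\tau$ and costs at most $2\tau+2\log n=O(\tau)$. The total cost is $O(\tau N\log\Lambda)$. \qed

\section{Proof of Lemma~\ref{lem:sparse}}
\label{app:sparse}

Fix a numbering. Consider the list of one copy of each vertex, and ignore first gaps. Fewer than $2N$ gaps remain.

Cut the numbers into intervals of length $k$ with a uniformly random offset. An interval holds $f\le k$ edges of $H$. They have at most $2k$ endpoints, so by sparsity they have at least $f/\Delta$ endpoints. There are thus at least $N/\Delta$ pairs of a list and an interval that it meets. The number of such pairs equals the number of lists plus the number of cut gaps. Hence every offset cuts at least $3N/(4\Delta)$ gaps.

The expected number of cut gaps of length at most $\sqrt k$ is at most $2N/\sqrt k\le N/(4\Delta)$. So at least $N/(2\Delta)$ gaps are longer than $\sqrt k$. Counting all $\tau$ copies, the cost is at least $\tau N\log k/(4\Delta)=|E|\log k/(16\Delta)$. \qed

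\section{Proof of Lemma~\ref{lem:sample}}
\label{app:sample}

We may assume that $\xi$ is small. Call a set $X$ of vertices \emph{light} if $\rho(X)\le\xi$, and fix a light side of each pair in the family. A light set contains $2\beta$ sampled vertices with probability at most $\xi^{2\beta}$. Except with probability $\xi^{\beta}$, this happens for none of the chosen sides.

In that case, any $2\beta$ sampled vertices on one side have a light common neighborhood in $\Gamma$. Indeed, if the common neighborhood is nonempty, it forms a biclique with them. This biclique lies in a pair of the family, and the chosen light side of that pair cannot be the one containing the $2\beta$ vertices.

Suppose also that the sample is not sparse as claimed. Repeatedly deleting vertices of low degree gives a subgraph with $1\le q\le\xi^{-1/(16\beta)}$ vertices and minimum degree at least $16\beta^2$. In a uniformly random order, a vertex has fewer than $2\beta$ earlier neighbors with probability at most $1/(8\beta)$. So the sample contains a sequence of $q$ distinct vertices of the following kind. At most $q/(8\beta)$ positions are \emph{free}. Every other position specifies $2\beta$ earlier positions, whose vertices have a light common neighborhood, and holds a vertex of that neighborhood.

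We bound the expected number of such sequences. There are at most $(2q^{2\beta})^q$ ways to choose the free positions and the specified earlier positions. For each choice, sum $\prod_i\rho(v_i)$ over the sequences in $\Gamma$, from the last position to the first. A free position contributes a factor at most $\xi^{-\beta}$. Each of the other positions, of which there are at least $7q/8$, contributes at most $\xi$. The expectation is at most
\[
\big(2q^{2\beta}\,\xi^{-1/8}\,\xi^{7/8}\big)^q\le\big(2\xi^{5/8}\big)^q .
\]
The sum over $q\ge1$ is $O(\sqrt\xi)$. \qed

\section{Proof of Lemma~\ref{lem:plaus}}
\label{app:plaus}

Let $\Delta=16\beta^2$ and $k=\lfloor\xi^{-1/(16\beta)}/2\rfloor$. By Lemma~\ref{lem:sample}, with probability $1-o(1)$ the sample and all its subgraphs are $(2k,\Delta)$-sparse. We have $\Delta\le16\sqrt m$ and $k\ge2^{m^{1/4}/16-2}\ge64\Delta^2$. A plausible $H$ has $\log^2N\ge m\ge4\Delta$. Lemma~\ref{lem:sparse} therefore gives $\OPT(G_H)=\Omega(|E|\log(1/\xi)/\beta^3)$. Finally, $n\le2N\le2\xi^{-2\beta}$, so $\log(1/\xi)=\Omega(\log n/\beta)$. \qed

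\section{Proof of Lemma~\ref{lem:hide}}
\label{app:hide}

Arithmetic on bits is over $\FF$. We use a standard fact. Given a connected graph with a bit prescribed at each vertex, one can put bits on the edges that sum to the prescribed value at every vertex if and only if the prescribed values sum to $0$.

Let $\ell=36D+19$. Each variable of $\varphi$ receives a group of $\ell$ bits, its \emph{shares}, whose sum represents its value. For a clause, let $A_1,\dots,A_\ell$ be the shares of the variable in its first literal, with $A_1$ complemented if the literal is positive. Then $\sum_iA_i=1$ exactly when the literal is false. Define $B_j$ and $C_k$ in the same way for the other two literals.

The clause receives a group with one bit $f_e$ for each edge $e$ of the grid graph on $\{1,\dots,\ell\}^3$. At each grid point we impose the constraint
\[
\sum_{e\ni(i,j,k)}f_e=A_iB_jC_k .
\]
It involves at most $6+3$ bits, and (a) follows. The right-hand sides sum to $(\sum A_i)(\sum B_j)(\sum C_k)$. Given the shares, the constraints of a clause can therefore be satisfied exactly when the represented assignment satisfies the clause.

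If $\varphi$ is far, every assignment of the bits violates constraints of at least $\epsilon_0m$ clauses. Each bit occurs in the constraints of at most $D$ clauses. This proves (b).

For (c), fix a satisfying assignment of $\varphi$. Choose shares representing it uniformly at random, and then choose the bits $f_e$ uniformly subject to the constraints. The number of choices in the second step does not depend on the shares, so the result $\sigma$ is uniform on its support.

Let $W$ be safe. For each endpoint $(i,j,k)$ of a grid edge in $W$, \emph{mark} the shares underlying $A_i$, $B_j$ and $C_k$. Mark also the shares in $W$. At most $36D+18<\ell$ shares of any variable are marked. Hence the marked shares of $\sigma$ are independent and uniform.

Delete the edges in $W$ from the grid of a clause. A coordinate plane whose share is unmarked remains intact. There is such a plane in each of the three directions, and planes in different directions intersect. So all these planes lie in one \emph{main} component. At every point of any other component, all three shares are marked.

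Given all shares, an assignment to the deleted edges extends to a solution for the clause exactly when, for every component $P$,
\[
\sum_{e\text{ leaving }P}f_e=\sum_{(i,j,k)\in P}A_iB_jC_k .
\]
All assignments that extend do so in equally many ways. The equation of the main component is the sum of the others, because the clause is satisfied. The others involve only marked shares.

Define $\mu_W$ by drawing the marked shares uniformly, drawing the edge bits in $W$ uniformly subject to the equations of the components other than the main ones, and restricting to $W$. These equations are always solvable, by the fact above applied to the graph of components. So $\mu_W$ is defined for every $\varphi$, and it is the law of $\sigma|_W$ when $\varphi$ is satisfiable. It involves at most $7|W|$ bits and can be computed by enumeration. \qed

\section{Proof of Theorem~\ref{thm:eth}}
\label{app:eth}

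Here and in the next appendix we use two standard inequalities. Decreasing events of independent bits are positively correlated~\cite{Har60}. A sum of independent bits with mean $t$ lies in $[t/2,2t]$ except with probability $2e^{-t/8}$.

\paragraph{Construction.} Let $p=(\log m)^{-a_0-1}$ and, in this appendix only, let $\gamma=cp^9/54$. A \emph{view} is a partial assignment $u$ to the bits of Lemma~\ref{lem:hide} that violates no constraint, assigns $|u|\le2p\nu$ bits, and assigns at most $9$ bits in each group. Both sides of $\Gamma$ consist of all views. Two views are adjacent if they agree on their common bits. Let
\[
\rho(u)=e^{2\gamma\nu}p^{|u|}(1-p)^{\nu-|u|}\le e^{(2\gamma-p)\nu}\le1 .
\]
For an edge $uv$, the domain $W$ of $u\cup v$ is safe. Give the edge the weight $\mu_W(u\cup v)$. Divide the edges of the sample that have positive weight into classes $[\theta,2\theta)$, with $\theta$ an integer power of $2$. Let $H$ be a class of largest total weight. The construction takes time $2^{O(p\log(1/p)\nu)}=2^{o(m/\log^{a_0}m)}$.

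\paragraph{Satisfiable formulas.} The views that are restrictions of a given solution have total probability $t=e^{2\gamma\nu}\zeta$ on each side. Here $\zeta$ is the probability that a set containing each bit independently with probability $p$ obeys the two size restrictions. By Harris's and Markov's inequalities,
\[
\zeta\ge\tfrac12\big(1-(gp)^{10}\big)^\nu\ge e^{-\gamma\nu},
\]
since $p^{10}=o(\gamma)$ and $\gamma\nu\to\infty$. So $t\ge e^{\gamma\nu}$. With probability $1-o(1)$, every solution has between $t/2$ and $2t$ sampled restrictions on each side.

Fix such a sample, and let $S$ and $T$ be the sampled restrictions of $\sigma$. The weight of an edge is its probability of lying in $S\times T$. The weights sum to $\EE[|S||T|]\ge t^2/4$. A positive weight is at least $2^{-\nu}$, so there are at most $\nu+1$ classes. With $\Lambda=2(\nu+1)$, the chosen class satisfies
\[
\Lambda\theta N\ge\EE[|S||T|]\ge t^2/4 .
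\]
Also $|S|+|T|\le4t$ and $\log N=O(m)$. Restricting $S$ and $T$ to the vertices of $H$ therefore gives a $\Lambda$-cover, and $N\ge\theta N\ge2^{\sqrt m}$. By Lemma~\ref{lem:cover}, $H$ is plausible and $\OPT(G_H)=O(|E|\log m)$.

\paragraph{Far formulas.} Choose a set $V_i\subseteq\{0,1\}$ for each bit $i$, and let $V_i'=\{v:1-v\notin V_i\}$. Let $X$ consist of the left views that give each assigned bit $i$ a value in $V_i$. Define $Y$ on the right in the same way from the $V_i'$. Every biclique lies in one of these $4^\nu$ pairs: take for $V_i$ the values used by its left side.

Call $i$ \emph{undecided} if $|V_i|\ne1$. Give each other bit its value in $V_i$, and choose a maximal family of disjoint violated constraints on those bits. Let $k_1$ be the number of undecided bits and $k_2$ the size of the family. For any values of the undecided bits, these bits and the bits of the family meet all violated constraints. By Lemma~\ref{lem:hide}(b), $k_1+9k_2\ge c\nu$.

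To bound $\rho(X)\rho(Y)$, drop all requirements on views except that a left view does not assign all bits of a constraint in the family. Without this requirement, bit $i$ would contribute the factor $(1-p+p|V_i|)(1-p+p|V_i'|)$. This is $1-p^2$ if $i$ is undecided and $1$ otherwise. The requirement contributes a further factor of at most $1-p^9$ for each constraint in the family. Hence
\[
\rho(X)\rho(Y)\le e^{4\gamma\nu}(1-p^2)^{k_1}(1-p^9)^{k_2}\le e^{4\gamma\nu-cp^9\nu/9}=e^{-2\gamma\nu}.
\]
Since $\Gamma$ has at most $2\cdot3^\nu$ vertices, it is $(e^{-\gamma\nu},\lceil2/\gamma\rceil)$-thin. By Lemma~\ref{lem:plaus}, with probability $1-o(1)$, either $H$ is not plausible or $\OPT(G_H)\ge|E|\log n/(\log m)^{O(1)}$.

\paragraph{Conclusion.} A plausible $H$ has $\log m\le2\log\log n$. The bounds in the two cases thus differ by more than a factor $\log n/(\log\log n)^a$, for a constant $a$ depending only on $a_0$. A polynomial-time algorithm achieving this factor would decide gap formulas in time $2^{o(m/\log^{a_0}m)}$, contradicting ETH. \qed

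\section{Proof of Lemma~\ref{lem:yes}}
\label{app:yes}

Draw $\sigma$ as in Lemma~\ref{lem:hide}. In each block, fill the first $r$ rows of a matrix $M\in\FF^{d\times d}$ from $\sigma$, with $0$ in unused cells. Draw the other rows and a vector $s\in\FF^d$ uniformly and independently. Call a right view \emph{honest} if $z=My+s$ in every block. Call a left view honest if $a=M^{\top}x$ and $\alpha=x\cdot s$ in every block. Every honest left view is adjacent to every honest right view.

\paragraph{Uniformity.} An allowed left view $u$ is honest with probability $w(u)$. Indeed, each $x\cdot s$ is a uniform bit. In a closed block, $M^{\top}x$ includes a uniform row and so is uniform. These variables are independent of each other and of $\sigma$, and the open blocks depend only on $\sigma|_{W(u)}$. This gives~\eqref{eq:w}.

Now let $v$ be adjacent to $u$, and condition on matrices that satisfy $a=M^{\top}x$ in every block. In one block, $u$ is honest with probability $1/2$. The view $v$ is honest there exactly when $s=z+My$, which has probability $2^{-d}$. That event implies $x\cdot s=x\cdot z+a\cdot y=\alpha$, by adjacency. Therefore
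\begin{equation}
\label{eq:flat}
\Pr[u\text{ and }v\text{ are honest}]=w(u)\,2^{-(d-1)b}.
\end{equation}

\paragraph{Size.} For each of the $(2^d-1)^b$ choices of the vectors $x$ there is exactly one honest left view. It exposes only true values of $\sigma$, so it is allowed exactly when $W(u)$ is safe and $|W(u)|\le b$. Let $\zeta$ be the fraction of choices for which this holds.

For a uniform choice, blocks are open independently with probability at most $2^r\eta$. Thus $\EE|W(u)|\le2^r\eta\,rdb\le b/2$ for large $d$. The bits of a group lie in different blocks, so a group has more than $18$ bits in $W(u)$ with probability at most $(g2^r\eta)^{19}$. There are at most $rdb$ groups. By Harris's and Markov's inequalities,
\[
\zeta\ge\tfrac12\big(1-(g2^r\eta)^{19}\big)^{rdb}\ge\tfrac12e^{-\gamma b/2}
\]
for large $d$, because $d\eta^{19}/\eta^9\to0$ as $d\to\infty$.

The weights of the allowed left views sum to $\zeta(2^d-1)^b$. A positive weight is at least $2^{-\nu-(d+1)b}$, so there are $O(m)$ nonempty classes in step 2. The chosen class satisfies
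\[
w_0\,\rho(U)\ge\frac{\zeta e^{2\gamma b}}{O(m)}\ge2e^{\gamma b}.
\]

Let $t=e^{2\gamma b}$. With probability $1-o(1)$, the sample has two properties. At least $\rho(U)/2$ views of $U$ are sampled. For each of the at most $2^{(d^2+d)b}$ values of the matrices and vectors, between $t/2$ and $2t$ honest right views are sampled. Fix such a sample.

Let $S$ be the honest sampled views in $U$, and let $T$ be the honest sampled right views. Then $\EE|S|\ge w_0\rho(U)/2\ge e^{\gamma b}$. Put $\theta=w_02^{-(d-1)b}$. By~\eqref{eq:flat}, each edge of $H$ lies in $S\times T$ with probability in $[\theta,2\theta)$. Every pair in $S\times T$ is an edge of $H$, so
\[
2\theta N\ge\EE[|S||T|]\ge\tfrac t2\,\EE|S| .
\]
This proves (C1) and (C2) with $\Lambda=2$. It also gives $N\ge\theta N\ge e^{3\gamma b}/4\ge2^{\sqrt m}$ and
\[
\EE[|S|+|T|]\le\EE|S|+2t\le\Big(\frac4t+\frac8{\EE|S|}\Big)\theta N\le12e^{-\gamma b}\,\theta N .
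\]
Since $\log N=O(b)$, condition (C3) follows. Removing isolated vertices from $S$ and $T$ preserves all three conditions. By Lemma~\ref{lem:cover}, $H$ is plausible. \qed

\section{Proof of Lemma~\ref{lem:no}}
\label{app:no}

Choose a nonempty affine subspace of $\FF^{2d}$ for each block. Let $Y$ be the set of right views whose points lie in these subspaces. Let $X$ be the set of allowed left views whose hyperplanes contain them. Every biclique with nonempty sides lies in such a pair: in each block, take the affine hull of the points used by its right side.

An affine subspace is the hull of $2d+1$ points, so there are at most $2^{2d(2d+1)b}$ pairs. This number also bounds the number of vertices of $\Gamma$. We take $\beta=\lceil2d(2d+1)/\gamma\rceil$. With
\[
L=\frac{|X|}{(2^d-1)^b},\qquad R=\frac{|Y|}{2^{db}},
\]
we have $\rho(X)=e^{2\gamma b}L$ and $\rho(Y)=e^{2\gamma b}R$. It remains to show that $\min\{L,R\}\le e^{-3\gamma b}$. Since $2+\eta\le3$, this follows from
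\begin{equation}
\label{eq:tilt}
LR^{1+\eta}\le e^{-9\gamma b}.
\end{equation}

\paragraph{One block.} Let $F$ be the subspace of a block, let $j=\dim F$, and let $i\le\min\{j,d\}$ be the dimension of its projection onto $y$. There are $2^{2d-j}$ affine functions that vanish on $F$, and $2^{d-i}$ of them have $x=0$. If we ignore the requirement that views be allowed, the block contributes to $L$ and $R$ the factors
\[
L_F=\frac{2^{2d-j}-2^{d-i}}{2^d-1},\qquad R_F=2^{j-d}.
\]
We have
\[
L_FR_F=1-\frac{2^{j-i}-1}{2^d-1}\le e^{-\eta(j-i)},
\]
and so
\[
L_FR_F^{1+\eta}\le\exp\Big(-\eta\big[(1-\ln2)(j-i)+(d-i)\ln2\big]\Big).
\]
Call the block \emph{regular} if $i=j=d$. Then $F$ is the graph of a map $z=My+s$, and $L_F=R_F=1$. Every other block has $L_FR_F^{1+\eta}\le e^{-\eta/4}\le e^{-\eta^9}$.

\paragraph{All blocks.} Read the values of the bits in regular blocks from their matrices $M$, and give the other bits arbitrary values. Choose a maximal family of violated constraints that lie in regular blocks and use pairwise disjoint sets of blocks. Let $k_1$ be the number of irregular blocks and $k_2$ the size of the family. The bits in the irregular blocks and in the blocks used by the family meet every violated constraint. By Lemma~\ref{lem:hide}(b),
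\[
(k_1+9k_2)\,rd\ge c\nu\ge c\,rdb/2,\qquad\text{so}\qquad k_1+k_2\ge cb/18 .
\]

In a regular block, the hyperplanes containing $F$ correspond one-to-one to the nonzero vectors $x$, and they have $a=M^{\top}x$. Any cell that they expose is therefore exposed with its value in $M$.

We may assume that $X$ is nonempty. Choose uniformly a left view, allowed or not, whose hyperplanes contain the given subspaces. Its blocks are independent. The at most $9$ bits of a constraint in the family lie in different blocks, so all are exposed with probability at least $\eta^9$. These events are independent across the family, and an allowed view avoids all of them. Hence
\[
LR^{1+\eta}\le e^{-\eta^9k_1}(1-\eta^9)^{k_2}\le e^{-c\eta^9b/18}=e^{-9\gamma b},
\]
which is~\eqref{eq:tilt}. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Run \textsc{Reduce} on a gap formula, and answer ``far'' if $H$ is not plausible. Otherwise, let $e_0$ be the number of transitions of $G_H$. The following statements hold with probability $1-o(1)$.
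\begin{itemize}
\item If $\varphi$ is satisfiable, then $H$ is plausible and $\OPT(G_H)\le c_1e_0$ for an absolute constant $c_1\ge1$, by Lemmas~\ref{lem:yes} and~\ref{lem:cover}.
\item If $\varphi$ is far, then either $H$ is not plausible or $\OPT(G_H)=\Omega(e_0\log N/\beta^4)$, by Lemmas~\ref{lem:no} and~\ref{lem:plaus}.
\end{itemize}

Let $G$ be the disjoint union of $G_H$ and a clique with $e_1\in[2c_1e_0,3c_1e_0]$ transitions. Then $G$ has $n=\Theta(N)$ states and $|E|=\Theta(e_0)$ transitions. If the clique is numbered last, its lists cost $(1+o(1))e_1$. In the satisfiable case,
\[
\OPT(G)\le(3/2+o(1))e_1\le2|E| .
\]
Adding a disjoint graph cannot lower the optimum. In the far case, therefore, $\OPT(G)\ge\kappa|E|\log n$ for a constant $\kappa>0$ determined by $\beta$.

Building $G$ and running an algorithm of time $O(n^A)$ on it takes time $2^{O(Am/r)}$. Given $A$, choose $r$ so that this is $O(2^{\epsilon_1m})$. This fixes $d$, $\beta$ and $\kappa$. An algorithm that distinguished the two cases would contradict Gap-ETH.

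Finally, suppose that a polynomial-time algorithm achieves a factor $o(\log n)$ whenever $\OPT(G)\le2|E|$. Run it for its allotted time and compute the cost of its output. This takes time $O(n^A)$ for some $A$. For large $n$, the cost is below $\kappa|E|\log n$ in the satisfiable case, and it cannot be in the far case. So the algorithm distinguishes the two cases, which is impossible. \qed

\end{document}
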